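\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Mean-variance portfolio selection and variance hedging with a random interest rate: exponential divergence of discrete-time equilibria}
\author{Claude}
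\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
T.~Wang constructed closed-loop equilibrium strategies for mean-variance portfolio selection and variance hedging in a complete market with bounded random coefficients. We show that, under the same hypotheses, these strategies need not be limits of the subgame-perfect equilibria for $N$ equally spaced trading dates. Our examples have an interest rate arbitrarily close to a constant, together with a suitably chosen deterministic market price of risk and path-dependent volatility. For almost every initial wealth, the variance of the discrete equilibrium exceeds $e^{N/5}$ for all large $N$. Exponential growth is the fastest possible with bounded coefficients. For a second choice of volatility, and again for almost every initial wealth, terminal wealth diverges almost surely along a sequence of grids. Hence Czichowsky's convergence theorem for zero interest does not extend to random interest rates.
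\end{abstract}

\section{Introduction}

A mean-variance investor who can revise her portfolio is playing a game against her future selves (\cite{Strotz}). When there are finitely many trading dates, backward induction solves this game (\cite{BC10}, \cite{BM14}, \cite{Ni}). In continuous time one uses instead a first-order condition on deviations over short intervals. The usual justification of that condition is that it should describe the limit of backward induction as trading becomes frequent.

Several results support this view. Czichowsky \cite[Section 5]{Cz} proved that the discrete mean-variance equilibria converge to the continuous one when the interest rate is zero, under a boundedness condition on the mean-variance tradeoff. His theorem needs neither a Markov structure nor smoothness of the volatility. Convergence with wealth-dependent risk aversion and no short selling was obtained in \cite{BWYY}. Recently Desmettre \cite{Des} proved stability and convergence rates for controlled Markov diffusions near a given regular equilibrium. On the negative side, Huang and Zhou \cite{HZ} showed for Markov chains that a limit of discrete equilibria may be a weak equilibrium without being a strong one.

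Wang \cite{W} allows all coefficients to be random, including the interest rate $r$. In a complete market, \cite{W} gives a closed-loop equilibrium $u^*=\Theta^*X^*+\varphi^*$ for the mean-variance problem and for the variance hedging problem (for the latter see also \cite{BC12}). The feedback term $\Theta^*$ is caused by the randomness of $r$. The method of \cite{W} is designed to avoid convergence arguments. We ask whether its existence theorems can be strengthened to convergence theorems like that of \cite{Cz}.

They cannot. Let the horizon be $1$. Let $r$ be any bounded rate such that $\int_0^1r\,ds$ is nonconstant, has sufficiently small oscillation, and depends only on the Brownian increments after time $3/4$. We choose a bounded deterministic market price of risk, depending on $r$, and prove the following.

(1) There is a volatility, bounded above and away from zero, for which the variance of the equilibrium with $N$ trading dates is at least $e^{N/5}$ for \emph{all} large $N$. This holds in both problems, for Lebesgue almost every initial wealth (Theorem \ref{thm1}).

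(2) In every market with bounded coefficients and nondegenerate volatility, this variance is at most exponential in $N$ (Lemma \ref{basic}). So (1) is optimal up to the constant in the exponent.

(3) For another bounded nondegenerate volatility and almost every initial wealth, the absolute value of terminal wealth tends to infinity \emph{almost surely} along a sequence of grids (Theorem \ref{thm2}). The failure is therefore more than a loss of uniform integrability.

(4) These markets can be chosen to satisfy all the hypotheses of \cite{W}. For an investor who only minimizes the variance of terminal wealth, the equilibrium of \cite{W} has variance zero, while (1) and (3) hold for every nonzero initial wealth (Corollary \ref{cor}).

With a deterministic rate, backward induction is a linear recursion. With a random rate it contains a nonlinear recursion for the coefficient of wealth, and we show that this recursion can amplify a small hedging error by a fixed factor at each date. We do not know of an earlier instance of this instability.

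Section 2 describes the model and solves the discrete game. Section 3 studies the nonlinear recursion, builds an unstable market for each grid, and merges these markets into one. Section 4 discusses the scope of the examples.

\section{Notation and formulation of the model}

Let $W$ be a one-dimensional Brownian motion on $[0,1]$ with augmented filtration $\{\cF_t\}$. All coefficient processes are progressively measurable. The bond and the stock satisfy
\[
dS_0=rS_0\,ds,\quad S_0(0)=1,\qquad dS=S(b\,ds+\sigma\,dW),\quad S(0)>0 .
\]
Put $\theta:=(b-r)/\sigma$, $\tilde S:=S/S_0$ and $R:=S_0(1)$. We specify a market by $(r,\theta,\sigma)$. The hypotheses of \cite{W}, with their original labels, are as follows.

\medskip
(H0) The processes $r,b,\sigma$ and $1/\sigma$ are bounded.

\smallskip
(H3) The Malliavin derivatives $D_\nu r(s)$ and $D_\nu\theta(s)$ exist and are uniformly bounded.
\medskip

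For $\gamma\ge0$ and a claim $\xi\in L^2(\cF_1)$, the cost at time $t$ of a terminal wealth $X(1)$ is
\begin{equation}\label{cost}
\Var\big[X(1)-\xi\,\big|\,\cF_t\big]-\gamma\,\E\big[X(1)\,\big|\,\cF_t\big].
\end{equation}
Mean-variance selection is the case $\xi=0$, and variance hedging is the case $\gamma=0$. Under (H0) and (H3), Theorems 3.3 and 3.4 of \cite{W} provide closed-loop equilibria with square-integrable wealth for both problems. In the second problem $\xi$ is required to have a moment of order greater than two. If $\gamma=0$ and $\xi=0$, the equilibrium terminal wealth is a deterministic multiple of the initial wealth $x$; see Step 3 of the proof of \cite[Theorem 3.2]{W}.

Now let trading take place only at the dates $t_k:=k/N$, the number of shares being constant in between. We write $\E_k,\Var_k,\Cov_k,\sd_k$ and $\|\cdot\|_k$ for the mean, variance, covariance, standard deviation and $L^2$ norm conditional on $\cF_{t_k}$. Without a subscript they are unconditional. If the discounted amount $a_k$ is put in the stock at $t_k$, then discounted wealth $Y_k$ and terminal wealth satisfy
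\[
Y_0=x,\qquad Y_{k+1}=Y_k+a_k\rho_k,\qquad X(1)=RY_N,\qquad\text{where }\ \rho_k:=\frac{\tilde S(t_{k+1})}{\tilde S(t_k)}-1 .
\]

\begin{definition}
The \emph{discrete equilibrium} is defined successively for $k=N-1,\dots,0$. Given the feedback rules of the later dates and an arbitrary $\cF_{t_k}$-measurable wealth $Y_k$, the rule at $t_k$ selects the $\cF_{t_k}$-measurable $a_k$ that minimizes \eqref{cost} at $t=t_k$. The resulting terminal wealth is denoted by $X^N(1)$.
\end{definition}

Below, $K$ denotes constants that do not depend on $N$ or $k$ and may change from line to line.

\begin{lemma}\label{basic}
Assume (H0). The discrete equilibrium exists, is unique, and has the form $a_k=\Theta_kY_k+\varphi_k$. Along it, $X^N(1)-\xi=G_kY_k+H_k$, where $G_N=R$ and
\begin{equation}\label{rec}
D_k:=\rho_kG_{k+1},\qquad \Theta_k=-\frac{\Cov_k(G_{k+1},D_k)}{\Var_kD_k},\qquad G_k=(1+\Theta_k\rho_k)G_{k+1}.
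\end{equation}
The variables $H_k$ do not depend on $x$, and they vanish if $\gamma=0$ and $\xi=0$. For all $\cF_{t_k}$-measurable $a$ and $\ell$,
\begin{equation}\label{proj}
\|G_k-\ell\|_k^2\le\frac{\|D_k\|_k^2}{\Var_kD_k}\,\big\|(1+a\rho_k)G_{k+1}-\ell\big\|_k^2 .
\end{equation}
Finally, with $K$ depending only on the bounds of $r$ and $\theta$,
\begin{equation}\label{upper}
|\E_kG_k|\le K(1+\sd_kG_k),\qquad \|G_k\|_k\le K^N,\qquad \|X^N(1)-\xi\|\le K^N(|x|+\gamma+\|\xi\|).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_k:=R^{-1}\exp(-\int_{t_k}^1\theta\,dW-\frac12\int_{t_k}^1\theta^2ds)$, so that $K^{-1}\le\E_k\Pi_k\le\|\Pi_k\|_k\le K$. Put $H_N=-\xi$. Suppose that the representation holds at $k+1$, with $\|G_{k+1}\|_{k+1}$ bounded, $H_{k+1}\in L^2$ and $\E_{k+1}[\Pi_{k+1}G_{k+1}]=1$.

By Girsanov's theorem, $\E_k[\Pi_kG_{k+1}]=1$ and $\E_k[\Pi_kD_k]=0$. Hence $\E_kD_k\,\E_k\Pi_k=-\Cov_k(D_k,\Pi_k)$, which gives the Hansen--Jagannathan bound \cite{HJ}
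\[
|\E_kD_k|\le K\sd_kD_k .
\]
Also $\|G_{k+1}\|_{k+1}\ge K^{-1}$ and $\|\rho_k\|_k>0$. Therefore $0<\|D_k\|_k^2\le K\Var_kD_k$.

Since $X(1)-\xi=Y_kG_{k+1}+a_kD_k+H_{k+1}$, the cost is a strictly convex quadratic function of $a_k$. Its minimizer is affine in $Y_k$ and gives
\[
G_k=\cP_kG_{k+1},\qquad H_k=\cP_kH_{k+1}+\frac{\gamma\,\E_kD_k}{2\Var_kD_k}D_k,\qquad
\cP_kV:=V-\frac{\Cov_k(V,D_k)}{\Var_kD_k}D_k .
\]
This is \eqref{rec}. Moreover $\E_k[\Pi_kG_k]=1$, and the first bound in \eqref{upper} follows as above.

Let $V'=\cP_kV$. Then $\E_k[V'D_k]=\E_kV'\,\E_kD_k$, and $V-V'$ is a multiple of $D_k$. Thus
\[
\|V\|_k^2\ge\|V'\|_k^2-\frac{(\E_k[V'D_k])^2}{\|D_k\|_k^2}\ge\|V'\|_k^2\,\frac{\Var_kD_k}{\|D_k\|_k^2}.
\]
As $\cP_k\ell=\ell$ and $\cP_kD_k=0$, we obtain \eqref{proj}. We also obtain $\|G_k\|_k\le K\|G_{k+1}\|_k$ and $\|H_k\|\le K(\|H_{k+1}\|+\gamma)$. This closes the induction and proves the remaining bounds.
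\end{proof}

\begin{remark}\label{local}
Three properties of \eqref{rec} will be used repeatedly. First, $D_k$ may be replaced by any nonzero multiple of itself in $\cP_k$ and in \eqref{proj}. Second, multiplying $R$ by a positive constant multiplies every $G_k$ by that constant. Third, fix $r$ and $\theta$. If two volatilities agree on $[t_k,1]\times\Gamma$ with $\Gamma\in\cF_{t_k}$, then the corresponding $G_k$ agree on $\Gamma$.
\end{remark}

\section{Divergence of discrete equilibria}

Our assumption on the bounded rate $r$ is the following. The absolute constant $\e_0>0$ is fixed in the proof of Proposition \ref{amp}.

\medskip
(R) The variable $\log R=\int_0^1r\,ds$ is not a.s.\ constant, takes values in an interval of length $\e_0$, and is measurable with respect to $\{W(s)-W(3/4):s\ge3/4\}$.
\medskip

When studying \eqref{rec} we rescale $R$ so that $\E[1/R]=1$. By Remark \ref{local} this changes $G_k$ only by a constant factor. Put
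\[
m_k:=\E_kG_k,\qquad q_k:=\E_kG_k^2,\qquad v_k:=\Var_kG_k,\qquad M_k:=(m_k,q_k),\qquad \one:=(1,1).
\]
For $\e_0\le1/10$, assumption (R) then gives $|M_N-\one|\le4\e_0$.

\subsection{Auxiliary results on the backward recursion}

We first show that the recursion is stable near $\one$ in the absence of a risk premium.

\begin{lemma}\label{stable}
There is an absolute constant $\alpha_0\in(0,1/10]$ such that the following hold under (H0).

(i) If $\theta=0$ on $(t_i,t_j)$ and $|M_j-\one|\le\alpha\le\alpha_0$ a.s., then $|M_k-\one|\le\alpha$ a.s.\ for $i\le k\le j$.

(ii) Fix a market with $\theta=0$ on $(\tau,1)$ and $|(R,R^2)-\one|\le\alpha_0$. Then $G_{\tau N}\,\E[R^{-1}|\cF_\tau]\to1$ in $L^2$ as $N\to\infty$ with $\tau N$ an integer.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $i\le k<j$ and suppose $|M_{k+1}-\one|\le\alpha$. Put $\nu_k:=\E_k|M_{k+1}-\E_kM_{k+1}|^2\le\alpha^2$ and $\hat\rho:=\rho_k/\|\rho_k\|_k$. Define
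\[
c_1:=\E_k[\hat\rho\,m_{k+1}],\qquad c_2:=\E_k[\hat\rho\,q_{k+1}],\qquad c_3:=\E_k[\hat\rho^2q_{k+1}].
\]
Since $\E_k\hat\rho=0$, we have $|c_1|,|c_2|\le\sqrt{\nu_k}$. Also $|c_3-1|\le\alpha$. By \eqref{rec}, $G_k=(1+a\hat\rho)G_{k+1}$ with
\[
a=-\frac{c_2-c_1\E_km_{k+1}}{c_3-c_1^2},\qquad |a|\le6\sqrt{\nu_k}.
\]
So $M_k-\E_kM_{k+1}=(ac_1,\,2ac_2+a^2c_3)$ has norm at most $K\nu_k$, with $K$ absolute. For small $\alpha_0$ it follows that
\begin{equation}\label{lyap}
|M_k-\one|^2\le|\E_kM_{k+1}-\one|^2+(2K\alpha+K^2\alpha^2)\nu_k\le\E_k|M_{k+1}-\one|^2-\nu_k/2 .
\end{equation}
This proves (i).

\emph{Step 2.} Let $i=\tau N$. For $k\ge i$ put $B_k:=\E_k[1/R]$ and $\mu_k:=\nu_k+\Var_kB_{k+1}$, and let $\Sigma:=\sum_{k=i}^{N-1}\mu_k$. From \eqref{lyap} and $|B_k-1|\le2\alpha_0$ we get $\E_k\sum_{l\ge k}\mu_l\le6\alpha_0^2$. Ordering the indices in $\Sigma^p$ and conditioning successively gives the energy inequality $\E\Sigma^p\le p!\,(6\alpha_0^2)^p$. Hence $\E e^{5\Sigma}\le2$.

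Write $B_{k+1}-B_k=a_k\rho_k+\zeta_k$, where $\zeta_k$ is the residual of the conditional regression on $\rho_k$. Then $\E_k\zeta_k=0$ and $\|\zeta_k\|_k^2\le\mu_k$. Let $e_k:=\|B_kG_k-1\|_k^2$, so that $e_N=0$. The ratio in \eqref{proj} equals $c_3/(c_3-c_1^2)\le1+2\mu_k$. Taking $\ell=1/B_k$ and $a=a_k/B_k$ there, we find
\begin{align*}
e_k&\le(1+2\mu_k)\,\big\|(B_{k+1}-\zeta_k)G_{k+1}-1\big\|_k^2\\
&=(1+2\mu_k)\,\E_k\big[e_{k+1}+\zeta_k^2q_{k+1}-2\zeta_k(B_{k+1}q_{k+1}-m_{k+1})\big]\\
&\le(1+2\mu_k)\big(\E_ke_{k+1}+K\sqrt{\mu_k}\,\|\zeta_k\|_k\big).
\end{align*}
The last line uses $\E_k\zeta_k=0$ and $\sd_k(B_{k+1}q_{k+1}-m_{k+1})\le K\sqrt{\mu_k}$. Iteration and the Cauchy--Schwarz inequality give
\[
\E e_i\le K\big(\E[\Sigma e^{4\Sigma}]\big)^{1/2}\Big(\E\sum_{k\ge i}\zeta_k^2\Big)^{1/2}\le K\Big(\E\sum_{k\ge i}\zeta_k^2\Big)^{1/2}.
\]
Here $\E\sum\zeta_k^2$ is the least mean-square error in approximating $R^{-1}-B_i$ by gains from trading on the grid. By martingale representation, $R^{-1}-B_i$ is a stochastic integral with respect to $\tilde S$, which is a continuous square-integrable martingale on $[\tau,1]$. Bounded continuous adapted integrands are dense, and these can be sampled on the grid. So the error tends to zero.
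\end{proof}

From now on (R) holds, $\alpha:=4\e_0\le\alpha_0$, $N\ge12$, and
\[
\theta:=\lambda I_{[1/4,1/2]},\qquad n:=\lfloor N/4\rfloor,\qquad i:=\lceil N/2\rceil ,
\]
where $\lambda>0$ is chosen below. Note that $t_i\le3/4$. Let $k\le i$, and suppose that on $[t_k,1]$ the volatility is adapted to the increments $W(\cdot)-W(t_k)$. By (R) and \eqref{rec}, $G_k$ is then a function of these increments, and so it is independent of $\cF_{t_k}$.

\begin{lemma}\label{premium}
Let $\sigma$ be positive and deterministic on $[t_n,1]$. Put $\kappa:=v_i/m_i$ and $\chi:=\sum_{k=n}^{i-1}\chi_k$, where, with integrals over $[t_k,t_{k+1}]$,
\[
\chi_k:=\frac{(\E\rho_k)^2}{\Var\rho_k}=\frac{(1-e^{-\int\sigma\theta})^2}{e^{\int\sigma^2}-1}\le\frac{(\int\sigma\theta)^2}{\int\sigma^2}.
\]
Then $|m_i-1|\le\alpha$, $v_i\le3\alpha$, $\kappa\le4\alpha$, $\chi\le\lambda^2/4$, and
\[
m_i-\kappa\chi\le m_n\le\frac{m_i}{1+\kappa\chi/2},\qquad v_n\le v_i .
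\]
\end{lemma}

\begin{proof}
The bounds at $i$ follow from Lemma \ref{stable}(i), and the bound on $\chi$ from the Cauchy--Schwarz inequality. For $n\le k<i$, the return $\rho_k$ is independent of $G_{k+1}$. If $\chi_k=0$, then $G_k=G_{k+1}$. Otherwise, with $c:=1+a\E\rho_k$,
\[
\Var\big[(1+a\rho_k)G_{k+1}\big]=c^2v_{k+1}+(1-c)^2q_{k+1}/\chi_k .
\]
The minimum is attained at $c=q_{k+1}/(q_{k+1}+\chi_kv_{k+1})$ and equals $cv_{k+1}$, while $m_k=cm_{k+1}$. Thus in both cases
\begin{equation}\label{scalar}
v_k=\kappa m_k,\qquad m_k=m_{k+1}\Big(1+\frac{\kappa\chi_k}{m_{k+1}+\kappa}\Big)^{-1}.
\end{equation}
Since $m_{k+1}>0$ and $m_{k+1}+\kappa\le2$, we have $m_{k+1}-\kappa\chi_k\le m_k\le m_{k+1}/(1+\kappa\chi_k/2)$. The claims follow.
\end{proof}

So a small unhedged variance leads the investor to give up expected wealth, at a speed controlled by $\sigma$. We use this to make $G_n$ close to any constant in $[0,1]$.

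\begin{lemma}\label{seed}
There are $\lambda$ and $\Lambda_0$, depending on $R$, with the following property. For all large $N$ and every $\ell\in[0,1]$, some deterministic $\sigma:[t_n,1]\to[1,\Lambda_0]$ gives $\|G_n-\ell\|^2\le6\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1.} On each grid interval after $t_i$, let $\sigma=1$ on the first half and $\sigma=2$ on the second half. We show that $\kappa\ge\kappa_0$ for large $N$, where $\kappa_0>0$ depends only on $R$.

Write $R^{-1}=1+\int_0^1\psi\,dW$, where $\psi$ vanishes before $3/4$. Choose $\psi^N=\sum_{k\ge i}\psi_kI_{(t_k,t_{k+1}]}$, with bounded $\cF_{t_k}$-measurable $\psi_k$, so that $\psi^N\to\psi$ in $L^2(ds\times dP)$. Let $g=2$ on the first half and $g=-1$ on the second half of each grid interval, and put $\Xi:=\int g\psi^NdW$.

For $k\ge i$ we have $\int_{t_k}^{t_{k+1}}g\sigma\,ds=0$. So $\int_{t_k}^{t_{k+1}}g\,dW$ is independent of $\rho_k$ and $\cF_{t_k}$ jointly. Now $G_i/R=\prod_{k\ge i}(1+\Theta_k\rho_k)$ is the final value of a square-integrable martingale whose increments are $\cF_{t_k}$-measurable multiples of $\rho_k$. Hence $\E[\Xi G_i/R]=0$, and
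\[
m_i\,\E[\Xi/R]=\E[(m_i-G_i)\Xi/R]\le2\sqrt{v_i}\,\|\Xi\| .
\]
The function $g$ has average $1/2$ on each grid interval, so $\E[\Xi/R]=\E\int g\psi^N\psi\,ds\to\frac12\Var(1/R)>0$. Since $\|\Xi\|$ is bounded, the claim follows.

\emph{Step 2.} Choose $\lambda\ge1$ with $2/(1+\kappa_0\lambda^2/10)\le\alpha$, and let $\Lambda_0:=4\lambda^2$. On each grid interval in $[t_n,t_i]$, let $\sigma=u$ on an initial fraction $1/\Lambda_0$ and $\sigma=1$ on the rest. Here $u\in[1,\Lambda_0]$ is a parameter.

If $u=1$, then $\chi\to\lambda^2/4$, so $m_n\le\alpha$ for large $N$. If $u=\Lambda_0$, then $\chi_k\le(2\lambda/N)^2/(\Lambda_0/N)=1/N$, so $m_n\ge1-5\alpha$. By \eqref{scalar}, $m_n$ is continuous in $u$. Hence some $u$ gives $|m_n-\ell|\le5\alpha$, and then $\|G_n-\ell\|^2\le25\alpha^2+3\alpha\le6\alpha$.
\end{proof}

\subsection{Exponential growth on a given grid}

We now work before $t_n$, where $\theta=0$. Fix $\Lambda\ge\Lambda_0$. For $1\le k\le n$, consider the volatilities $\sigma:[t_k,1]\times\Omega\to[1,\Lambda]$ with the following two properties:
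\begin{itemize}
\item $\sigma$ is adapted to $W(\cdot)-W(t_k)$;
\item on $[t_n,1]$, $\sigma$ is one of finitely many deterministic functions, and the choice is known at $t_n$.
\end{itemize}
Let $\cA_k$ be the set of the resulting variables $G_k$. They are independent of $\cF_{t_k}$. The function
\[
d_k(\ell):=\inf_{G\in\cA_k}\|G-\ell\|,\qquad\ell\in\R,
\]
is $1$-Lipschitz.

Elements of $\cA_k$ are obtained by pasting. Let $k<n$ and $Z:=\sqrt N\,(W(t_{k+1})-W(t_k))$. Choose $\sigma$ on $[t_k,t_{k+1})$ so that $\rho_k$ is a function of $Z$. Take a finite partition $\{\Gamma_j\}$ determined by $Z$, and elements $G^j\in\cA_{k+1}$. On $\Gamma_j$, continue with the volatility that produces $G^j$. By Remark \ref{local}, $G_{k+1}$ equals $G':=\sum_jI_{\Gamma_j}G^j$, where each $G^j$ is independent of $Z$. For any $w=1+a\rho_k$ with a constant $a\ne0$, put $D:=(w-1)G'$. Then by \eqref{rec} and \eqref{proj},
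\begin{equation}\label{paste}
G:=G'-\frac{\Cov(G',D)}{\Var D}D\in\cA_k,\qquad d_k(\ell)^2\le\frac{\|D\|^2}{\Var D}\,\|wG'-\ell\|^2 .
\end{equation}
The trivial partition gives $G=G'$. Hence $\cA_{k+1}\subset\cA_k$ and $d_k\le d_{k+1}$.

In the next four lemmas, the required sizes of $\Lambda$ and $N$ depend neither on $k$ nor on the scale $L$ introduced below.

\begin{lemma}\label{shape}
Let $\eta>0$, and let $\bar w$ be a nondecreasing function of $Z$ with finitely many values and $\E\bar w=1$. If $\Lambda$ and $N$ are large enough, one can choose $\sigma$ on $[t_k,t_{k+1})$ as above, and $a>0$, so that $\|1+a\rho_k-\bar w\|\le\eta$.
\end{lemma}

\begin{proof}
Take a smooth nondecreasing $\phi$ with bounded derivative such that $\E\phi(Z)=1$ and $\|\phi(Z)-\bar w\|\le\eta/3$. Let $h(y):=y+3\phi(y)/\eta$, $\Lambda\ge\sup h'$, and $F:=\exp(h(Z)/\sqrt N)$. Define
\[
\sigma(s):=\frac{\E[h'(Z)F\,|\,\cF_s]}{\E[F\,|\,\cF_s]}\in[1,\Lambda].
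\]
By the Clark--Ocone formula, $d\E[F|\cF_s]=\sigma(s)\E[F|\cF_s]\,dW(s)$. So $\rho_k=F/\E F-1$. As $N\to\infty$, the function $\sqrt N\rho_k$ of the standard normal variable $Z$ tends to $h(Z)-\E h(Z)$ in $L^2$. With $a=\eta\sqrt N/3$ we get $1+a\rho_k\to\phi(Z)+\eta Z/3$.
\end{proof}

\begin{lemma}\label{range}
For $L_0\ge1$ and $\delta>0$ there is $\delta_0>0$ such that the following holds for large $\Lambda$ and $N$. If $d_{k+1}<\delta_0$ at the points $0,\frac12,1$, then $d_k<\delta$ on $[-L_0,L_0]$.
\end{lemma}

\begin{proof}
By the Lipschitz property, it suffices to obtain $d_k(\ell)<\delta/2$ for each $\ell$ in a fixed finite subset of $[-L_0,L_0]$. Fix such an $\ell$ and $\eta_1\in(0,1/10)$.

Let $\Gamma_0,\Gamma_1,\Gamma_2$ have probabilities $p,\frac{1-p}2,\frac{1-p}2$. Let $\bar w=2\ell$ on $\Gamma_1$ and $\bar w=\ell$ on $\Gamma_2$, and choose its value on $\Gamma_0$ so that $\E\bar w=1$. We take the $\Gamma_j$ to be intervals for $Z$, ordered so that $\bar w$ is nondecreasing. On $\Gamma_j$ use $G^j\in\cA_{k+1}$ with $\|G^j-j/2\|<\delta_0\le1$. With $w=1+a\rho_k$ from Lemma \ref{shape},
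\[
\|wG'-\ell\|\le|\ell|\sqrt p+\delta_0\|\bar w\|+2\eta,\qquad \sd G'\ge\tfrac14\sqrt{1-p}-\delta_0,\qquad\|G'\|\le2 .
\]
Choose $p$, and then $\delta_0$ and $\eta$, so that $\|wG'-\ell\|\le\eta_1$ and $\sd G'\ge1/5$. Then $D=wG'-G'$ satisfies $\sd D\ge1/10$ and $\|D\|\le L_0+3$. By \eqref{paste}, $d_k(\ell)\le10(L_0+3)\eta_1$. Now take $\eta_1$ small.
\end{proof}

Call a random variable $U$ an \emph{$L$-anchor} if $\E U=L>0$ and $\Var U\le L^2/100$. The construction rests on two facts that feed each other. An anchor can be nearly doubled with the help of accurate approximations of much smaller constants. Conversely, a large anchor allows such approximations to be produced with almost no loss of relative accuracy.

\begin{lemma}\label{double}
There is an absolute constant $\delta\in(0,1)$ such that, for each $z_1\in(0,\delta]$, the following holds for large $\Lambda$ and $N$. If $\cA_{k+1}$ contains an $L$-anchor and $d_{k+1}(\pm z_1L)<2\delta z_1L$, then $\cA_k$ contains an $L'$-anchor with $1.9L\le L'\le2.1L$.
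\end{lemma}

\begin{proof}
Divide all elements of $\cA_{k+1}$ and $\cA_k$ by $L$. We then have a $1$-anchor $U$, and elements $G^\pm$ with $\|G^\pm\mp z_1\|<2\delta z_1$. Split the range of $Z$ into three consecutive intervals $\Gamma_-,\Gamma,\Gamma_+$ with probabilities $\frac14,\frac12,\frac14$. On these let
\[
\bar w=-2/z_1,\ \ 2,\ \ 2/z_1,\qquad\qquad G'=G^-,\ \ U,\ \ G^+,
\]
respectively. Then $\E\bar w=1$. Take $w=1+a\rho_k$ from Lemma \ref{shape} with $\eta=\delta$. We have
\[
\|G'-UI_\Gamma\|\le3\delta,\qquad\|wG'-2UI_\Gamma-2I_{\Gamma^c}\|\le7\delta .
\]
Thus each component of $(G',D)$ is within $10\delta$ in $L^2$ of the corresponding component of $(UI_\Gamma,\ UI_\Gamma+2I_{\Gamma^c})$.

Let $v:=\Var U\in[0,1/100]$. The latter pair has means $\frac12$ and $\frac32$, both variances equal to $\frac14+\frac v2$, and covariance $\frac v2-\frac14$. For this pair, the formula for $G$ in \eqref{paste} gives
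\[
\E G=\frac{2-2v}{1+2v}\in[1.94,2],\qquad\Var G=\frac{2v}{1+2v}\le0.02 .
\]
The mean and variance of $G$ are continuous functions of the first two moments of $(G',D)$ wherever $\Var D>0$, and $v$ ranges over a compact set. So for a small absolute $\delta$, the actual pair gives $\E G\in[1.9,2.1]$ and $\Var G\le0.03<1.9^2/100$.
\end{proof}

With this $\delta$ and a constant $A$, define
\[
f(\ell):=\max\{\ell^2-1,1\},\qquad F_L(\ell):=\delta^2f(\ell)+A\ell^2\sqrt{|\ell|/L}.
\]

\begin{lemma}\label{ladder}
There are absolute constants $A\ge40$ and $K_0\ge2$ such that the following holds for large $N$. Suppose that $\cA_{k+1}$ contains an $L$-anchor $U$, that $d_{k+1}<\delta$ on $[-K_0,K_0]$, and that $d_{k+1}^2<F_L$ on $\R$. Then $d_k^2<F_{3L}$ on $\R$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Take $\sigma=1$ on $[t_k,t_{k+1})$ and $w:=1+64\sqrt N\rho_k$. The density of $w$ is at most $e^{1/N}/(64\sqrt{2\pi})\le1/128$. It converges locally uniformly to that of $1+64Z$, and the moments converge too. So for large $N$, all $z\in(0,1]$, and a suitable $K_0$,
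\begin{gather*}
z/100\le P(|w|\le z)\le z,\qquad \E|w|^{-1/2}\le\frac1{64}\int_0^{64}t^{-1/2}dt=\frac14,\\
\E\big[|w|^{-1};|w|>z\big]\le1+\log(1/z),\qquad \E w^2\ge2,\qquad 4\E w^4\le K_0^2 .
\end{gather*}
Note that $f(y)\le y^2-1+2I_{\{y^2<2\}}$. Hence, for $|\ell|>K_0$,
\begin{equation}\label{super}
\E[w^2f(\ell/w)]\le\ell^2-\E w^2+4\E w^4/\ell^2\le f(\ell).
\end{equation}

\emph{Step 2.} Fix $\ell$ and put $z:=|\ell|/L$. If $|\ell|\le K_0$, then $d_k(\ell)^2<\delta^2\le F_{3L}(\ell)$. If $|\ell|>K_0$ and $A\sqrt{z/3}\ge4$, then $d_k(\ell)^2<(|\ell|+1)^2\le F_{3L}(\ell)$. So we may assume $|\ell|>K_0$ and $z<48/A^2$. By taking $A$ large, we may assume that $z$ is below any given absolute constant.

By compactness, some finite subset of $\cA_{k+1}$ contains, for every $y\in[-L,L]$, an element $G$ with $\|G-y\|^2<F_L(y)$. Add to it an element of norm less than $1$. Enumerate this set, and let $G^y$ be its first element nearest to $y$. Then
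\[
\|G^y-y\|^2<F_L(y),\qquad\|G^y\|\le2|y|+1,\qquad y\in[-L,L].
\]
Let $\Gamma:=\{|w|\le z\}$. Paste $G':=U$ on $\Gamma$ and $G':=G^{\ell/w}$ on $\Gamma^c$, where $|\ell/w|<L$. On $\Gamma$, the $L^2$ norm of $wU-\ell$ given $Z$ is at most $2.01|\ell|$. Using \eqref{super}, we get
\begin{equation}\label{err}
\|wG'-\ell\|^2\le5z\ell^2+\E[w^2F_L(\ell/w)]\le\delta^2f(\ell)+(A/4+1)\ell^2\sqrt z .
\end{equation}

\emph{Step 3.} The anchor makes the ratio in \eqref{paste} close to one. Indeed, $D=(w-1)G'$ satisfies
\begin{gather*}
\|D\|^2\ge\tfrac14L^2P(\Gamma)\ge\frac{\ell^2}{400z},\\
|\E D|\le2LP(\Gamma)+\E\Big[(1+|w|)\Big(\frac{2|\ell|}{|w|}+1\Big);\Gamma^c\Big]\le K|\ell|\log\frac1z ,
\end{gather*}
with $K$ absolute and independent of $A$. Hence $(\E D)^2/\|D\|^2\le Kz\log^2(1/z)\le\sqrt z/2$, and so $\|D\|^2/\Var D\le1+\sqrt z$. Now \eqref{paste}, \eqref{err} and $f(\ell)\le\ell^2$ give
\[
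d_k(\ell)^2\le\delta^2f(\ell)+(A/2+3)\ell^2\sqrt z<F_{3L}(\ell),
\]
because $A/2+3<A/\sqrt3$ for $A\ge40$.
\end{proof}

\begin{proposition}\label{amp}
There is an absolute constant $\e_0>0$ with the following property. Under (R), there are $\lambda$, $\Lambda$ and $N_0$ such that, for every $N\ge N_0$, the set $\cA_1$ contains a variable $U_N$ with $\sd U_N\ge e^{N/7}$.
\end{proposition}

\begin{proof}
We choose the constants in order. Take $\delta$ from Lemma \ref{double} and $A,K_0$ from Lemma \ref{ladder}. Choose $z_1\in(0,\delta]$ with $A\sqrt{z_1}\le\delta^2$, and put $L_0:=\max\{K_0,12,2+1/z_1\}$. Take $\delta_0$ from Lemma \ref{range}. Fix $\e_0$ so that $\alpha=4\e_0$ satisfies $\alpha\le\alpha_0$ and $6\alpha<\delta_0^2$. All these constants are absolute. Then take $\lambda,\Lambda_0$ from Lemma \ref{seed}. Finally take $\Lambda$ and $N_0$ large enough for Lemmas \ref{seed} and \ref{range}--\ref{ladder}.

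By Lemmas \ref{seed} and \ref{range}, $d_k<\delta$ on $[-L_0,L_0]$ for all $k\le n-1$. We claim that, for $1\le k\le n-1$, there is $L\ge1.9^{\,n-1-k}/z_1$ such that
\begin{equation}\label{ind}
\cA_k\text{ contains an $L$-anchor},\qquad d_k^2<F_L\ \text{ on }\R .
\end{equation}

For $k=n-1$, an element within distance $1$ of $L_0-1$ is an $L$-anchor with $L_0-2\le L\le L_0$. The inequality $d_k^2<F_L$ is clear on $[-L_0,L_0]$. Outside this interval, $d_k(\ell)^2<4\ell^2\le F_L(\ell)$.

Suppose that \eqref{ind} holds at $k+1$. Since $z_1L\ge1$, we have $F_L(\pm z_1L)\le2\delta^2(z_1L)^2$. So Lemma \ref{double} provides an $L'$-anchor in $\cA_k$ with $1.9L\le L'\le2.1L$. Lemma \ref{ladder} gives $d_k^2<F_{3L}\le F_{L'}$. This proves the claim.

Thus $\cA_1$ contains a variable with mean at least $1.9^{\,n-2}$. Since $\frac14\log1.9>\frac17$, the first bound in \eqref{upper} completes the proof, after enlarging $N_0$.
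\end{proof}

\subsection{Divergence in mean-variance problems and variance hedging problems}

The volatility $\sigma^N$ that produces $U_N$ depends on the grid. We now combine these volatilities in a single market. Put
\[
\eta_N:=e^{-N/50},\qquad\bar\rho_N:=e^{W(1/N)-1/(2N)}-1,\qquad C_N:=\{\eta_N\le\bar\rho_N\le2\eta_N\}.
\]
For a set $\cN$ of integers not smaller than $N_0$, and for $N\in\cN$, let
\[
O_N:=\bigcup_{N'\in\cN,\ N'>N}C_{N'},\qquad\Gamma_N:=C_N\setminus O_N\in\cF_{1/N}.
\]
The events $\Gamma_N$ are disjoint. Define
\begin{equation}\label{glue}
\sigma_\cN:=1+\sum_{N\in\cN}I_{\Gamma_N}I_{[1/N,1]}\,(\sigma^N-1).
\end{equation}
This process is progressively measurable with values in $[1,\Lambda]$, so (H0) holds. For the grid $N\in\cN$, we have $\rho_0=\bar\rho_N$ on $O_N^c$, and $G_1=U_N$ on $\Gamma_N$ by Remark \ref{local}.

The density of $\bar\rho_N$ is at most $\sqrt N$, and it equals $(1+o(1))\sqrt{N/2\pi}$ uniformly on $[\eta_N,2\eta_N]$. The event $C_N$ confines $W(1/N)$ to an interval of length at most $\eta_N$, while $O_N\in\cF_{1/(N+1)}$. Hence, uniformly in $\cN$,
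\begin{equation}\label{prob}
P(C_N)\sim\eta_N\sqrt{N/2\pi},\qquad P(C_N\cap O_N)\le(N+1)\eta_NP(O_N)=o(\eta_N).
\end{equation}
In particular, $P(\sigma_\cN\equiv1)$ is as close to one as we wish if $\min\cN$ is large.

\begin{theorem}\label{thm1}
Let $r$ be bounded and satisfy (R), and let $p<1$. There are constants $\lambda,\Lambda$ and a volatility $\sigma$ with values in $[1,\Lambda]$ and $P(\sigma\equiv1)\ge p$, such that the following holds in the market $(r,\lambda I_{[1/4,1/2]},\sigma)$. For every $\gamma\ge0$ and $\xi\in L^2(\cF_1)$, and for Lebesgue almost every $x$,
\[
\Var\big[X^N(1)-\xi\big]\ge e^{N/5}\qquad\text{for all sufficiently large }N .
\]
If $\gamma=0$ and $\xi=0$, this holds for every $x\ne0$.
\end{theorem}

\begin{proof}
Take $\sigma=\sigma_\cN$, where $\cN$ consists of all sufficiently large integers. The number $\Theta_0$ is deterministic, and
\[
\Var G_0\ge\E[\Var_1G_0]\ge\Var(U_N)\,\E\big[(1+\Theta_0\bar\rho_N)^2;\Gamma_N\big].
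\]
Whatever $\Theta_0$ is, the set of $y\in[\eta_N,2\eta_N]$ with $|1+\Theta_0y|<1/10$ is empty or is an interval whose endpoints have ratio at most $11/9$. Its length is therefore at most $4\eta_N/11$. By \eqref{prob}, for large $N$,
\[
\E\big[(1+\Theta_0\bar\rho_N)^2;\Gamma_N\big]\ge\tfrac1{100}\big(\tfrac7{11}-o(1)\big)P(C_N)\ge\eta_N .
\]
Since $\frac27-\frac1{50}>\frac14$, we get $\Var G_0\ge e^{N/4}$ for large $N$, also after undoing the rescaling of $R$.

With $x_N:=-\Cov(G_0,H_0)/\Var G_0$, Lemma \ref{basic} gives
\[
\Var\big[X^N(1)-\xi\big]=\Var[xG_0+H_0]\ge(x-x_N)^2e^{N/4}.
\]
By the Borel--Cantelli lemma for Lebesgue measure, almost every $x$ satisfies $|x-x_N|\ge e^{-N/40}$ for all large $N$. If $\gamma=0$ and $\xi=0$, then $x_N=0$.
\end{proof}

\begin{remark}
By \eqref{upper}, no market satisfying (H0) gives growth faster than exponential. Moreover $\E[\Pi_0X^N(1)]=x$ implies $|\E X^N(1)|\le K(|x|+\sd X^N(1))$. So the mean cannot compensate for the variance, and in Theorem \ref{thm1} the cost \eqref{cost} at time $0$ also tends to $+\infty$ exponentially. Holding only the bond has a finite cost that does not depend on $N$.
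\end{remark}

The proof of Theorem \ref{thm1} uses only the rare event $\Gamma_N$. But the investor at time $0$ reacts to this event, and her reaction can affect almost every path.

\begin{theorem}\label{thm2}
Let $r,p,\lambda,\Lambda$ be as in Theorem \ref{thm1}. There are a volatility $\sigma$ with values in $[1,\Lambda]$ and $P(\sigma\equiv1)\ge p$, and integers $N_1<N_2<\cdots$, such that the following holds in the market $(r,\lambda I_{[1/4,1/2]},\sigma)$. For every $\gamma\ge0$ and $\xi\in L^2(\cF_1)$, and for Lebesgue almost every $x$, almost surely
\[
|X^{N_j}(1)|\ge e^{N_j/100}\qquad\text{for all sufficiently large }j .
\]
If $\gamma=0$ and $\xi=0$, this holds for every $x\neq0$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We choose the $N_j$ inductively among the large multiples of $4$. Suppose $N_1,\dots,N_{j-1}$ are chosen. Let $\bar\sigma$ be given by \eqref{glue} for this finite set, and let $\bar G_k$ be the solution of \eqref{rec} for $\bar\sigma$ on a grid $N$ divisible by $4$. We claim that $\|\bar G_1-1\|_1\to0$ in $L^\infty$ as $N\to\infty$. (Recall that $\|\cdot\|_1$ is the $L^2$ norm conditional on $\cF_{t_1}$.)

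On $[1/4,1]$, $\bar\sigma$ is one of finitely many deterministic functions, chosen by time $1/4$. For each of them, Lemma \ref{stable}(ii) with $\tau=1/2$ gives $G_{N/2}\to1$ in $L^2$, because $\E[R^{-1}|\cF_{1/2}]=1$. Thus $m_i\to1$ and $\kappa\to0$ in Lemma \ref{premium}, and so $M_{N/4}\to\one$. The claim now follows from Remark \ref{local} and Lemma \ref{stable}(i) on $(t_1,1/4)$.

Choose $N_j$ such that $\|\bar G_1-1\|_1^2\le2^{-j}$ a.s.\ on the grid $N_j$, and such that $N_j\ge jN_{j-1}$ if $j\ge2$. Let $\cN:=\{N_j:j\ge1\}$ and $\sigma:=\sigma_\cN$.

\emph{Step 2.} Let $N=N_j$ with $j$ large. We show that $|\Theta_0|>1/(20\eta_N)$.

The events $\Gamma_N$, $O_N$ and $\Omega_N:=(C_N\cup O_N)^c$ belong to $\cF_{1/N}$ and partition $\Omega$. On $\Omega_N$ we have $\sigma=\bar\sigma$, and hence $G_1=\bar G_1$. On $O_N$ we have $\|G_1\|_1\le K^N$ by \eqref{upper}, while
\[
P(O_N)\le e^{-N_{j+1}/100}\le e^{-(j+1)N/100}.
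\]
Since $\E\rho_0^4\le K$, it follows that
\[
\big\|(1+a\rho_0)G_1I_{\Gamma_N^c}\big\|\le K(1+|a|),\qquad a\in\R .
\]
Put $u_N:=P(\Gamma_N)^{1/2}\|U_N\|$. By \eqref{prob} and Proposition \ref{amp}, $\eta_Nu_N\ge\eta_N^{3/2}e^{N/7}\to\infty$.

For $a=-1/(2\eta_N)$ we have $0\le1+a\rho_0\le\frac12$ on $\Gamma_N$, so
\[
\sd[(1+a\rho_0)G_1]\le u_N/2+K/\eta_N .
\]
For $|a|\le1/(20\eta_N)$ we have $1+a\rho_0\ge0.9$ on $\Gamma_N$. The Cauchy--Schwarz inequality gives $\Var(VI_\Gamma)\ge(1-P(\Gamma))\|VI_\Gamma\|^2$ for any $V$ and $\Gamma$, so
\[
\sd[(1+a\rho_0)G_1]\ge0.9\,(1-P(\Gamma_N))^{1/2}u_N-K/\eta_N .
\]
For large $j$ the second bound exceeds the first. Since $\Theta_0$ minimizes this standard deviation over $a$, the assertion follows.

\emph{Step 3.} With $N=N_j$, the probabilities
\[
P(\Omega_N^c),\qquad P\big(|\bar\rho_N|<e^{-N/400}\big),\qquad P\big(\Omega_N\cap\{G_1<1/2\}\big)\le4\cdot2^{-j}
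\]
are summable in $j$. We have $G_0=(1+\Theta_0\rho_0)G_1$ and $\frac1{50}-\frac1{400}>\frac1{60}$. Hence almost surely $|G_0|\ge e^{N_j/60}$ for all large $j$, also after undoing the rescaling of $R$. This settles the case $\gamma=0$, $\xi=0$.

In general, fix an outcome with this property. For large $j$, the set of $x$ with $|xG_0+H_0+\xi|<e^{N_j/100}$ has length at most $2e^{N_j/100-N_j/60}$. These lengths are summable. The Borel--Cantelli lemma and Fubini's theorem complete the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $0<\e\le\e_0$, $r_0>\e$ and
\[
r(s):=r_0+\e\sin\big(W(s)-W(s\wedge\tfrac34)\big).
\]
Then the markets of Theorems \ref{thm1} and \ref{thm2} have $r>0$ and satisfy (H0) and (H3). For $\gamma=0$, $\xi=0$ and any $x\ne0$, the closed-loop equilibrium of \cite{W} has deterministic terminal wealth in both markets. However, $\Var X^N(1)\ge e^{N/5}$ for all large $N$ in the first market, and $|X^{N_j}(1)|\to\infty$ almost surely in the second.
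\end{corollary}

\begin{proof}
The rate satisfies (R), and $|D_\nu r(s)|\le\e$. The process $\theta$ is deterministic, and $b=r+\sigma\theta$ is bounded. The rest follows from the two theorems and the results of \cite{W} recalled in Section 2.
\end{proof}

\begin{remark}
The random rate and the risk premium both matter. If $R$ is deterministic, then \eqref{rec} gives $\Theta_k=0$ and $G_k=R$. If $\theta\equiv0$ and $\log R$ has oscillation at most $\e_0$, then Lemma \ref{stable}(ii) gives $G_0\to1/\E[1/R]$ in $L^2$, for every volatility allowed by (H0). In either case, for $\gamma=0$ and $\xi=0$, the discrete terminal wealth converges in $L^2$ to a constant.
\end{remark}

\section{Concluding remarks}

Hypotheses (H0) and (H3) ensure that a continuous-time closed-loop equilibrium exists. For the variance of the discrete equilibria they ensure nothing better than an exponential bound, even when the rate is arbitrarily close to a constant. Hypothesis (H3) places no restriction on $\sigma$. With continuous trading, the volatility can be absorbed into the strategy. With discrete trading it determines the law of each return, and our construction uses this freedom.

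The examples have limits. The premium $\lambda$ that we use becomes large as the randomness of $r$ becomes small. The volatility is path-dependent and has structure at the scale of each grid used. We make no claim about smooth Markovian coefficients, nor about partition games such as those of \cite{Yong}, where each player acts continuously during her own interval. It would be interesting to know which regularity of $\sigma$, added to (H0) and (H3), restores convergence.

\begin{thebibliography}{99}

\bibitem{BC10} S.~Basak and G.~Chabakauri, Dynamic mean-variance asset allocation, \emph{Rev. Financ. Stud.} 23 (2010), 2970--3016.

\bibitem{BC12} S.~Basak and G.~Chabakauri, Dynamic hedging in incomplete markets: a simple solution, \emph{Rev. Financ. Stud.} 25 (2012), 1845--1896.

\bibitem{BWYY} A.~Bensoussan, K.~C.~Wong, S.~C.~P.~Yam and S.~P.~Yung, Time-consistent portfolio selection under short-selling prohibition: from discrete to continuous setting, \emph{SIAM J. Financial Math.} 5 (2014), 153--190.

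\bibitem{BM14} T.~Bj\"ork and A.~Murgoci, A theory of Markovian time-inconsistent stochastic control in discrete time, \emph{Finance Stoch.} 18 (2014), 545--592.

\bibitem{Cz} C.~Czichowsky, Time-consistent mean-variance portfolio selection in discrete and continuous time, \emph{Finance Stoch.} 17 (2013), 227--271.

\bibitem{Des} S.~Desmettre, Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions, arXiv:2610.18376 (2026).

\bibitem{HJ} L.~P.~Hansen and R.~Jagannathan, Implications of security market data for models of dynamic economies, \emph{J. Polit. Econ.} 99 (1991), 225--262.

\bibitem{HZ} Y.-J.~Huang and Z.~Zhou, Strong and weak equilibria for time-inconsistent stochastic control in continuous time, \emph{Math. Oper. Res.} 46 (2021), 428--451.

\bibitem{Ni} Y.-H.~Ni, X.~Li, J.-F.~Zhang and M.~Krstic, Equilibrium solutions of multi-period mean-variance portfolio selection, arXiv:1803.08500 (2018).

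\bibitem{Strotz} R.~H.~Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econ. Stud.} 23 (1955--56), 165--180.

\bibitem{W} T.~Wang, Mean-variance portfolio selection and variance hedging with random coefficients: closed-loop equilibrium strategy, arXiv:1802.01075 (2018).

\bibitem{Yong} J.~Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations: time-consistent solutions, \emph{Trans. Amer. Math. Soc.} 369 (2017), 5467--5523.

\end{thebibliography}

\end{document}
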